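# Constraint Dropping in Convex Programs with an Additional Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear constraints a cutting plane method must keep in order to minimize a convex function over $D\setminus G$, where $D\subset R^n$ is closed and convex and $G$ is bounded, open, and convex. For a linear objective and bounded $D$, we give a globally convergent algorithm that keeps $n$ constraints and generates only supporting cuts and concavity cuts. Our main result is that bounded storage has an exponential price. For $n\ge 3$ and $G$ a ball, there is a problem on which every method that keeps at most $s$ linear inequalities in the original variables, and does not branch, needs about $\exp(c\epsilon^{-c/s^2})$ iterations to prove a bound of accuracy $\epsilon$, whatever valid cuts it uses. On the other hand, in fixed dimension $O(\log(1/\epsilon))$ constraints allow a polynomial number of iterations, with a nearly optimal exponent when $G$ is smooth.

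**Key Words.** Reverse convex constraints, outer approximation methods, constraint dropping, concavity cuts, time–space tradeoffs.

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \text{minimize } f(x),\quad \text{s.t. } h(x)\le 0,\ g(x)\ge 0,$$

where $f,g,h$ are finite convex functions on $R^n$, and put

$$D=\{x:h(x)\le0\},\qquad G=\{x:g(x)<0\}.$$

Tuy (Ref. 1) reduced (P) to testing whether a level set of $f$ on $D$ lies in $G$, and performed the test by outer approximation. His subproblems gain one constraint at each iteration. In Remark 7.3 he identified this growth as a drawback and proposed a rule for discarding inefficient constraints. That rule does not bound the number of constraints retained.

For convex programs, constraint dropping goes back to Topkis (Ref. 2) and Eaves and Zangwill (Ref. 3); see Ref. 4 for extensions to global optimization. For (P) there is an additional obstacle. If every stored cut is valid for the level set, the last polytope may need a number of facets of order $\epsilon^{-(n-1)/2}$, whatever the dropping rule (Lemma 2.2).

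One must therefore also use cuts derived from the reverse convex constraint, such as the concavity cuts of Ref. 5. Their convergence is delicate even when nothing is dropped. Gurlitz and Jacobsen (Ref. 6) showed that natural schemes can fail, and the convergent schemes of Porembski (Ref. 7) and of Bienstock, Chen, and Muñoz (Ref. 8) accumulate cuts. A recent iteration bound for accumulated cuts in DC optimization is given in Ref. 9.

Two questions thus arise. Can a cutting plane method for (P) converge with subproblems of bounded size? If so, at what cost? We prove the following.

(a) After the usual reduction to a linear objective over a bounded set, $n$ constraints suffice for global convergence, whether or not the problem is stable (Theorem 3.1).

(b) Fix $G$, and let the level set lie at distance at least $\epsilon$ from $\partial G$. Then $O(\log(1/\epsilon))$ constraints suffice for a polynomial number of iterations. If $g$ has a Lipschitz gradient, the exponent can be made arbitrarily close to $(n-1)/2$, which is the best possible even with unlimited storage (Theorem 4.1).

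(c) For $n\ge3$ and $G$ a ball, there is a problem on which any fixed number of constraints forces a number of iterations exponential in a power of $1/\epsilon$. A polynomial number of iterations requires $(\log(1/\epsilon))^{1/2-o(1)}$ constraints (Theorem 7.1 and Corollary 7.1).

Statement (c) is the main result. It covers all rules for generating, combining, and dropping linear cuts, provided that the current polyhedron carries everything proved so far. It does not cover branching or lifting to new nonconvex variables.

The closest results known to us belong to proof complexity. Galesi, Pudlák, and Thapen (Ref. 10) showed that constantly many stored inequalities suffice for Chvátal–Gomory refutations. De Rezende, Nordström, and Vinyals (Ref. 11) obtained tradeoffs between length and storage as the number of binary variables grows. Our lower bound holds with three continuous variables and uses a different method. We know of no earlier tradeoff of this kind for (P).

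Section 2 defines the class of methods, and Sections 3 and 4 prove (a) and (b). Sections 5 and 6 contain the two tools needed for (c), which is proved in Section 7.

## 2. Basic Assumptions and Definitions

Let $\alpha^*$ be the optimal value of (P). Except in Algorithm 3.1 and Theorem 3.1, we assume, as in Ref. 1, that:

(i) $G$ is bounded and $D\setminus G\neq\emptyset$;

(ii) there is a point $w\in D\cap G$ with $f(w)<\alpha^*$.

We take $n\ge2$. Norms are Euclidean and logarithms are natural. For $\alpha\ge f(w)$, put

$$K(\alpha)=\{x\in D:f(x)\le\alpha\}.$$

**Definition 2.1.** A *run* for $\alpha$, of *width* $s$ and *length* $T$, is a sequence of polyhedra $S_0=R^n,S_1,\dots,S_T$, each defined by at most $s$ linear inequalities, such that

$$S_k\supset S_{k-1}\cap H_k\cap\partial G\quad(1\le k\le T),\qquad S_T\cap\partial G=\emptyset. \tag{1}$$

Here each $H_k$ is either $R^n$ or a closed halfspace containing $K(\alpha)$.

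A step may thus add a supporting cut or an objective cut, form nonnegative combinations, and drop constraints. It may also add any inequality valid for $S_{k-1}\setminus G$, which includes concavity cuts and all stronger cuts derived from $G$. No restriction is placed on how the inequalities are found. Algorithm 7.1 of Ref. 1, stopped at tolerance $\eta$, produces a run for the constraint $g-\eta\ge0$.

**Lemma 2.1.** If there is a run for $\alpha$, then every feasible point satisfies $f(x)>\alpha$.

*Proof.* By induction, $K(\alpha)\cap\partial G\subset S_k$. Hence $K(\alpha)$ misses $\partial G$. Being convex and containing $w$, it lies in $G$. □

**Example 2.1.** Minimize $|x|$ subject to $|x|^2-1\ge0$, and let $\alpha=1-\epsilon$ with $0<\epsilon\le1/3$. This problem is stable in the sense of Ref. 1.

**Lemma 2.2.** In Example 2.1, every run has length at least $c_n\epsilon^{-(n-1)/2}$, where $c_n>0$. If the inequalities defining $S_T$ are all valid for $K(\alpha)$, the same bound holds for the width.

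*Proof.* A halfspace containing $K(\alpha)$ omits a part of the unit sphere of area $O(\epsilon^{(n-1)/2})$. By (1), the parts omitted by $H_1,\dots,H_T$ cover the sphere. So do the parts omitted by the inequalities of $S_T$. □

## 3. Convergent Algorithm with n Constraints

In this section several reverse convex constraints are allowed:

$$\text{(P}')\qquad \text{minimize } x_1,\quad\text{s.t. } h(x)\le0,\ g_i(x)\ge0,\ i=1,\dots,m.$$

The functions are finite and convex, and $\{x:h(x)\le0\}\subset[0,1]^n$. Problem (P) takes this form after restriction to a bounded level set, introduction of a variable for the objective, and scaling. Put

$$\varphi(x)=\max\{h(x),-g_1(x),\dots,-g_m(x)\}.$$

The algorithm keeps $n$ inequalities $\sigma_j(x)\ge0$, where $\sigma_j(x)-x_j$ is an affine function of $x_1,\dots,x_{j-1}$. They define a simplicial cone. Let $z$ be its vertex, and define the edge directions $v^j$ by $\sigma_i(z+v^j)=\delta_{ij}$. Then

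$$x=z+\sum_j\sigma_j(x)v^j,\qquad v^j_j=1,\qquad v^j_i=0\ \text{ for } i<j.$$

**Algorithm 3.1.** Start from $\sigma_j(x)=x_j$, $j=1,\dots,n$. Each iteration has two steps.

*Step 1.* Apply the first of the following cases that occurs.

(a) If $z_i>2$ for some $i$, take the least such $i$ and set $a_j=-v^j_i/(z_i-1)$.

(b) If $\varphi(z)\le0$, stop: $z$ is optimal.

(c) If $\varphi(z)=h(z)$, take $p\in\partial h(z)$ and set $a_j=-\langle p,v^j\rangle/h(z)$.

(d) If $\varphi(z)=-g_i(z)$, set $a_j=1/\sup\{t:g_i(z+tv^j)<0\}$, with $1/\infty=0$.

*Step 2.* If no $a_j$ is positive, stop: the problem is infeasible. Otherwise, let the *pivot* $r$ be the largest index with $a_r>0$, and put $b=\max\{a_r,1\}$. Replace $\sigma_r$ by

$$\sigma_r+\frac1b\Big(\sum_{j<r}a_j\sigma_j-1\Big),$$

and replace $\sigma_j$ by $x_j$ for every $j>r$.

**Lemma 3.1.** Every feasible point satisfies all the stored inequalities, and both stopping statements are correct.

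*Proof.* Suppose that the feasible set lies in the current cone. It then satisfies $\sum_ja_j\sigma_j\ge1$. Indeed, this inequality is $x_i\le1$ in case (a), the subgradient cut in case (c), and the concavity cut in case (d). If no $a_j$ is positive, no point of the cone satisfies it. Otherwise it implies $b\sigma_r+\sum_{j<r}a_j\sigma_j\ge1$ on the cone. Finally, $\sigma_1=x_1-z_1$, so $z_1$ is a lower bound for the optimal value. □

A pivot at $r$ leaves $z_1,\dots,z_{r-1}$ unchanged, increases $z_r$ by $1/b$, and resets the later coordinates to zero. It can occur only when $z_r\le2$, since in case (a) the pivot is less than $i$.

**Lemma 3.2.** For every $\eta\in(0,1]$, the algorithm either stops or reaches, after finitely many iterations, a vertex $z\in[0,2]^n$ with $\varphi(z)\le\eta$.

*Proof.* Suppose not. Let $M\ge1$ be a Lipschitz constant of $h,g_1,\dots,g_m$ on the unit neighborhood of $[0,2]^n$, and put $C=M/\eta$. In each of the cases (a), (c), (d),

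$$|a_j|\le C|v^j|. \tag{2}$$

We show by downward induction on $j$ that at most a finite number $N_j$ of consecutive iterations can have pivots greater than $j$. Clearly $N_n=0$. Assume that $N_j$ exists, with $j\ge1$.

Let $R$ be the coefficient matrix of $\sigma_j,\dots,\sigma_n$ with respect to $x_j,\dots,x_n$. It is unit lower triangular, and $v^j,\dots,v^n$ are the columns of $R^{-1}$, completed by zeros. The matrix $R$ is the identity at the start and after each pivot $r\le j$.

A pivot $r>j$ adds to row $r$ the rows $i=j,\dots,r-1$ multiplied by $a_i/b$, and resets the later rows. By (2) and $b\ge1$, the new entries are bounded in terms of $n$, $C$, and a bound on the old entries. At most $N_j$ such pivots occur in succession. Hence there is a constant $C'$ with $|v^j|\le C'$ at all iterations.

Each pivot at $j$ therefore increases $z_j$ by at least $1/(CC')$. While all pivots are at least $j$, the coordinate $z_j\ge 0$ does not decrease, so at most $2CC'+1$ of these pivots equal $j$. This gives a finite $N_{j-1}$. The finiteness of $N_0$ contradicts our supposition. □

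**Theorem 3.1.** If (P′) is infeasible, Algorithm 3.1 stops. If the algorithm does not stop, the first coordinates of its vertices are nondecreasing and tend to the optimal value, and a subsequence of the vertices tends to an optimal solution.

*Proof.* If (P′) is infeasible, $\varphi$ has a positive minimum on $[0,2]^n$, and Lemma 3.2 applies.

If the algorithm does not stop, $\varphi$ is positive at all its vertices. By Lemma 3.2, $\varphi$ tends to zero along a subsequence in $[0,2]^n$. A cluster point of this subsequence is feasible, and it is optimal because each $z_1$ is a lower bound. Since $z_1$ never decreases, the whole sequence of bounds converges to the optimal value. □

**Corollary 3.1.** Under assumptions (i) and (ii), every $\alpha\in[f(w),\alpha^*)$ has a run of width $n$.

*Proof.* Scale so that $K(\alpha)\subset[0,1]^n$, and apply the algorithm with $\max\{h,f-\alpha\}$ in place of $h$. It stops by detecting infeasibility. The inequalities $x_j\ge0$ can be loaded one per step of (1), and each replacement of $\sigma_r$ is one more step. The final cut shows that $S_{T-1}\cap H_T\cap\partial G$ is empty. □

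**Remark 3.1.** The vertices increase lexicographically, a device due to Gomory (Ref. 12). Here the resetting of the later constraints plays the part that integrality plays in his method: it keeps the progress at each level bounded away from zero. The iteration bound obtained in this way is enormous, and no efficiency is claimed.

## 4. Runs of Logarithmic Width

Put $\beta=(n-1)/(n+1)$. We use the following known fact.

*Cap covering.* For every convex body $C\subset R^n$ and every $\kappa\ge1$, the boundary of $C$ can be covered by at most $c_n\kappa^\beta$ closed halfspaces, each meeting $C$ in a set of positive volume at most $\operatorname{vol}(C)/\kappa$.

This is the economic cap covering theorem of Bárány and Larman, combined with the bound $O(\kappa^{-2/(n+1)})$ on the relative volume of the union of all such caps (Refs. 13 and 14).

Call $\operatorname{vol}(U\cap G)$ the *size* of an open halfspace $U$.

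**Lemma 4.1.** If $U$ has size at most $v$ and $\kappa\ge1$, then $U\cap\partial G$ is covered by at most $c_n(4^n\kappa)^\beta$ open halfspaces of size at most $v/\kappa$.

*Proof.* We may assume that $U$ meets $\partial G$. Write $U=\{\ell>0\}$, where $\ell$ is affine and has maximum 1 on $\bar G$. Put $C=\bar G\cap\{\ell\ge-1\}$. The homothety of ratio $1/2$ centered at a maximizer of $\ell$ shows that $\operatorname{vol}C\le2^nv$.

Cover $\partial C$ by halfspaces $\{\ell_i\ge0\}$, each cutting from $C$ a volume at most $\operatorname{vol}(C)/(4^n\kappa)$. Normalize so that $\max_C\ell_i=1$, and retain only those halfspaces that meet $U\cap\partial G$. Since $U\cap\partial G\subset\partial C$, the halfspaces $U_i=\{\ell+\ell_i>0\}$ cover $U\cap\partial G$.

The convex set $U_i\cap\bar G$ contains a point with $\ell>0$ and no point with $\ell=-1$. It therefore lies in $C$, and hence in $C\cap\{\ell_i\ge-1\}$. By the same homothety argument, its volume is at most $2^n\operatorname{vol}(C)/(4^n\kappa)\le v/\kappa$. □

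**Theorem 4.1.** For every $\delta>0$ there is a constant $C$, depending only on $g$ and $\delta$, with the following property. If $K(\alpha)$ is at distance at least $\epsilon\in(0,1/2]$ from $\partial G$, there is a run for $\alpha$ with

$$s\le C\log(1/\epsilon),\qquad T\le C\epsilon^{-n\beta-\delta}.$$

If $g$ has a Lipschitz gradient, the bound on the length improves to $T\le C\epsilon^{-(n-1)/2-\delta}$.

*Proof.* An open halfspace meeting $K(\alpha)$ contains half of a ball of radius $\epsilon$ lying in $G$. Its size therefore exceeds $v=c\epsilon^n$, for a suitable $c>0$.

Suppose that $\nabla g$ is Lipschitz. Since $|\nabla g|$ is bounded below on $\partial G$, each point of $\partial G$ is touched from inside by a ball of fixed radius. An open halfspace meeting $K(\alpha)$ extends to depth at least $\epsilon$ below the parallel supporting hyperplane of $G$. Considering the ball at a point of support, we may now take $v=c\epsilon^{(n+1)/2}$.

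Fix a large $\kappa$, and put $m=\lceil c_n(4^n\kappa)^\beta\rceil$. Start from a halfspace containing $\bar G$ and apply Lemma 4.1 repeatedly. This gives a tree with at most $m$ children per node. We stop at depth

$$t=\lceil\log(\operatorname{vol}(G)/v)/\log\kappa\rceil,$$

where all halfspaces have size at most $v$ and so miss $K(\alpha)$.

Traverse the tree depth first. At depth $t$, adjoin the complementary closed halfspace. Once the complements of all children of a node are stored, replace them by the complement of that node. This is allowed by (1). The complement of the root misses $\partial G$.

The width is at most $mt+1$, and the length is at most $2m^t$. Since $\log m/\log\kappa\to\beta$ as $\kappa\to\infty$, both bounds follow. □

**Remark 4.1.** The hypothesis on $K(\alpha)$ need not be known in advance. Whether a halfspace at depth $t$ misses $K(\alpha)$ is decided by a convex program. If one of them does not, we obtain a point of $K(\alpha)$ within distance $\epsilon$ of $R^n\setminus G$.

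## 5. Auxiliary Results on Stacks

To prove the lower bound, we shall cover the part of the sphere excluded by a run with families of concentric balls, and show that their radii stay small. The present section treats the squared radii of one family.

Fix positive integers $A,q$ and a number $W>0$. A *stack* consists of numbers $y_1\ge\dots\ge y_a\ge0$, with $1\le a\le A$, and a list $u_1,\dots,u_m$ of *dividers*, with $m\le q$. The dividers are distinct positions between consecutive terms. Consecutive terms with no divider between them must be equal.

The index $i$ is the *rank* of $u_i$, and is unrelated to its position. A divider of larger rank is called *junior*. The *gap* $\gamma_i\ge0$ is the difference of the two terms adjacent to $u_i$.

The dividers $u_1,\dots,u_i$ cut the stack into *blocks of level $i$*. The blocks of level $m$ are called *cells*. Let $E_0$ be the whole stack, and let $E_i^+,E_i^-$ be the blocks of level $i$ just before and just after $u_i$. For a nonempty set $E$ of terms, let $\mu(E)$ be their mean, and put

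$$\lambda(E)=2+\log(A/|E|),\qquad d=2+\log A,\qquad \Delta_i=W(4d)^{q-i}.$$

Thus $2\le\lambda(E)\le d$.

**Definition 5.1.** A stack is *regular for $W$* if

$$\mu(E_0)\le\Delta_0\,\lambda(E_0), \tag{3}$$

$$\mu(E_i^+)-\mu(E_i^-)\le\Delta_i\,[\lambda(E_i^+)+\lambda(E_i^-)],\qquad i=1,\dots,m. \tag{4}$$

We call (3) the condition of rank 0. Regularity persists when $W$ is increased. A stack with no dividers and with terms at most $W$ is regular.

**Lemma 5.1.** In a regular stack:

(a) $\sum_{k>i}\gamma_k\le\Delta_i$ for $0\le i\le q$;

(b) $y_1\le W(4d)^{q+1}$;

(c) if $E'$ is a nonempty subset of a block $E$ of level $i$, then

$$|\mu(E')-\mu(E)|\le\Delta_i[\lambda(E')-\lambda(E)].$$

*Proof.* By (4), $\gamma_k\le2d\Delta_k$. Summing the geometric series gives (a). Consequently, the terms of a block of level $i$ differ by at most $\Delta_i$. Hence $y_1\le(d+1)\Delta_0$, which gives (b). Also,

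$$|\mu(E')-\mu(E)|\le\Delta_i(1-|E'|/|E|)\le\Delta_i\log(|E|/|E'|).\qquad\square$$

We allow five moves. When a divider leaves the list, the later ones move up.

**(M1) Dividing.** Append to the list a new divider with zero gap.

**(M2) Deleting.** Delete a term. If this empties a cell, remove the junior of its two bounding dividers, or its only bounding divider if the cell is at an end. A stack with no terms left disappears.

**(M3) Spreading.** Take all the terms lying in an open interval $I\subset(0,\infty)$ of length at most $W$. While two of them remain in $I$, move these two apart by equal amounts until one reaches an endpoint. Sort the terms. Remove the old dividers between them, and append dividers at the at most two positions where they now differ.

**(M4) Averaging.** Let $X,Y$ be the cells adjacent to a divider $u$. Suppose that at most one of the dividers bounding $X\cup Y$ is junior to $u$. Replace the terms of $X\cup Y$ by their mean, and remove $u$. If there is a junior bounding divider, it leaves its own place in the list and takes that of $u$.

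**(M5) Absorbing.** If there are no dividers, replace the $a$ terms, all equal to $y$, by $a+1$ equal terms not exceeding $(ay+W)/(a+1)$.

**Proposition 5.1.** Each of these moves preserves regularity, provided that the numbers of terms and dividers remain at most $A$ and $q$.

*Proof.* We begin with three observations.

(A) By Lemma 5.1(c), the condition of rank $i$ survives if its blocks only lose terms and remain nonempty.

(B) The left side of (4) is at most $\sum_{k\ge i}\gamma_k$, and the right side is at least $4\Delta_i$. Suppose that the dividers of new rank at least $i$ are old dividers of former rank greater than $i$, whose gaps have not increased, together with new dividers of total gap at most $W$. By Lemma 5.1(a), the sum is then at most $\Delta_i+W\le2\Delta_i$, so (4) holds.

(C) If $|E|=x|E'|$ with $0<x\le1$, then

$$x\lambda(E)+1-x\le\lambda(E'). \tag{5}$$

Indeed, $\lambda(E)=\lambda(E')+\log(1/x)$, while $x\log(1/x)\le1-x$ and $\lambda(E')\ge2$.

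The case of (M1) is immediate, and that of (M5) follows from (5) with $x=a/(a+1)$.

For (M2), let $r$ be the rank of the divider removed, with $r=m+1$ if there is none. No block of level $i<r$ is emptied, so (A) applies to these ranks. Only gaps of rank less than $r$ can change, so (B) applies to the new ranks $i\ge r$.

For (M3), let $r$ be the least rank removed, again with $r=m+1$ if there is none. For $i<r$, the terms moved lie in a single block of level $i$, and their sum is preserved. The largest of them does not decrease and the smallest does not increase, so no surviving gap increases. Thus (B) applies to the new ranks $i\ge r$.

For (M4), let $u$ have rank $r$. The conditions of rank less than $r$ are unaffected. Only the gaps of the dividers bounding $X\cup Y$ can change. If neither is junior to $u$, then (B) settles all remaining ranks.

Suppose instead that a divider of rank $r'>r$ bounds $Y$ on its far side. By symmetry, let $X$ precede $Y$. Then $E_r^+=X$ and $E_r^-=Y\cup Z$, with $Z\ne\emptyset$. After the move these blocks are $X\cup Y$ and $Z$.

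For $r<i<r'$, a block adjacent to $u_i$ can only lose $Y$, and it remains nonempty, so (A) applies. For the new ranks $i\ge r'$, (B) applies.

It remains to check rank $r$. With $x=|X|/|X\cup Y|$, we have

$$\begin{aligned}\mu(X\cup Y)-\mu(Z)={}&x[\mu(X)-\mu(Y\cup Z)]\\&+(1-x)[\mu(Y)-\mu(Y\cup Z)]+[\mu(Y\cup Z)-\mu(Z)].\end{aligned}$$

By (4) and Lemma 5.1, this is at most

$$\Delta_r\,[x\lambda(X)+x\lambda(Y\cup Z)+1-x+\lambda(Z)-\lambda(Y\cup Z)].$$

By (5), the last expression is at most $\Delta_r[\lambda(X\cup Y)+\lambda(Z)]$. □

**Remark 5.1.** A bound that is a power of $\log A$, with exponent governed by the storage, was suggested by the results of Brody and Verbin (Ref. 15) and Steinberger (Ref. 16) on detecting the bias of a coin with bounded memory. Spreading moves of a similar kind occur in Ref. 17. No result of these papers is used.

## 6. Laminar Systems of Balls

A *system* is an ordered list of stacks with positive terms, each stack having a center in $R^n$. A term $y$ of a stack with center $c$ is called an *atom*. With this atom $e$ we associate

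$$p_e(z)=y-|z-c|^2,\qquad B_e=\{z:p_e(z)>0\}.$$

Atoms are ordered first by stack and then by position in the stack. Put

$$V(z)=\sum_e\max\{p_e(z),0\}.$$

The system is *laminar* if, whenever $e'$ precedes $e$, the ball $B_{e'}$ either contains $B_e$ or is disjoint from it. In the first case $e'$ is an *ancestor* of $e$.

Adding a root $o$, with $B_o=R^n$ and $p_o=0$, we obtain a tree. Two atoms, neither of which is an ancestor of the other, have disjoint balls. Within a stack, each atom is the parent of the next.

Let $F_e$ be the sum of $p_{e'}$ over $e$ and its ancestors. Then $F_e\le V$. Moreover, $F_e$ agrees with an affine function on the unit sphere $\Sigma$.

The next lemma is the only place where $n\ge3$ is used.

**Lemma 6.1.** If $n\ge3$ and $\ell_1,\ell_2$ are affine, then $\Sigma\cap\{\ell_1>0,\ \ell_2\le0\}$ is connected or empty.

*Proof.* Choose orthonormal coordinates in which $\ell_1,\ell_2$ do not depend on $x_n$. The two inequalities define a convex set $C\subset R^{n-1}$. The set in question is the union of the two graphs $x_n=\pm(1-|x'|^2)^{1/2}$ over the convex set $C\cap\{|x'|\le1\}$.

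Suppose the latter set is nonempty. Since $n-1\ge2$, two inequalities cannot make $C$ bounded. Hence $C$ contains a point with $|x'|=1$, and there the two graphs meet. □

**Lemma 6.2.** Let $n\ge3$, let the system be laminar, and let $\theta>0$. Suppose that $V>\theta$ on a nonempty cap $C=\Sigma\cap\{\ell>0\}$. Then there is an atom $e$, with parent $e^-$, such that

$$\max\{F_e,F_{e^-}\}>\theta\quad\text{on } C.$$

*Proof.* For each node $v$, put $C_v=C\cap\{F_v\le\theta\}$. If some $C_v$ is empty, then $v\ne o$ and we take $e=v$. Otherwise all these sets are connected, by Lemma 6.1.

If $z\in\bar B_v$ lies in the ball of no child of $v$, then $V(z)=F_v(z)$, so $z\notin C_v$. Thus $C_v$ is covered by the balls of the children of $v$ and the complement of $\bar B_v$. These open sets are disjoint, so one of them contains $C_v$.

Start at $o$ and, as long as possible, pass from $v$ to the child whose ball contains $C_v$. We arrive at an atom $e$ with $C_{e^-}\subset B_e$ and $C_e\cap B_e=\emptyset$. Hence $C_e\cap C_{e^-}=\emptyset$. □

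**Lemma 6.3.** In a laminar system, let $e_1,\dots,e_t$ be atoms such that $e_{i+1}$ is the only child of $e_i$ for $i<t$. The mean of $p_{e_1},\dots,p_{e_t}$ has the form $y^*-|z-c^*|^2$, where $y^*$ is positive and at most the mean of their terms. Replacing each $p_{e_i}$ by this mean preserves laminarity and the tree. It also preserves $F_e$ for every $e\notin\{e_1,\dots,e_{t-1}\}$.

*Proof.* The point $c^*$ is the mean of the centers, and $y^*$ is the mean of the terms minus the variance of the centers. The mean function is positive on $B_{e_t}$ and nonpositive outside $B_{e_1}$. So the new ball lies between these two balls.

Any other atom is an ancestor of $e_1$, is a descendant of $e_t$, or has a ball disjoint from $B_{e_1}$. All these relations are preserved. Finally, each sum $F_e$ in question contains either all or none of the functions replaced. □

## 7. Lower Bound for Runs of Small Width

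**Theorem 7.1.** Let $n\ge3$ and $0<\epsilon\le1/3$. Suppose that $G$ is the open unit ball and that $K(\alpha)\supset\{x:|x|\le1-\epsilon\}$, as in Example 2.1. Then every run for $\alpha$ of width $s$ has length

$$T\ge\frac{\epsilon}{s}\exp\Big[\frac1{32}\,(3\epsilon)^{-1/(144s^2)}\Big]. \tag{6}$$

*Proof.* Put

$$Q=3s+1,\qquad q=15s,\qquad\theta_k=(T+1-k)Q^2,\qquad N=\lceil\theta_0/\epsilon\rceil,\qquad A=TN.$$

With $d=2+\log A$, put also

$$\Lambda=12(4d)^{q+1},\qquad L_j=(3\epsilon)^{1/2}\Lambda^{Q+1-j},\qquad W_j=12L_jL_{j+1}.$$

By Lemma 5.1(b), the balls of a stack regular for $W_j$ have radius at most $L_j$. We shall prove that $L_1>1$.

Assume that $L_1\le1$. We construct, for $k=0,\dots,T$, a laminar system with the following properties:

(a) it has at most $3s$ stacks and at most $kN$ atoms;

(b) its $j$th stack is regular for $W_j$ and has at most $6s$ dividers;

(c) $V>\theta_k$ on $\Sigma\setminus S_k$.

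For $k=0$, take the empty system. The passage from $k-1$ to $k$ has four steps. Stacks are altered only by the moves (M1)–(M5), so Proposition 5.1 keeps them regular. They retain their indices until the end of Step 4.

*Step 1: the new cut.* There is a unit vector $c$ such that $\langle c,z\rangle>1-\epsilon$, and hence $|z-c|^2<2\epsilon$, on $\Sigma\setminus H_k$. Append a stack with center $c$, no dividers, and $N$ terms equal to $3\epsilon$. It is regular for every $W_j$ with $j\le Q$.

This stack contributes more than $N\epsilon\ge\theta_0$ to $V$ on $\Sigma\setminus H_k$. By (1), we now have $V>\theta_{k-1}$ on $\Sigma\setminus S_k$.

*Step 2: restoring laminarity.* Treat the stacks from last to first. When stack $j$ is treated, associate with each later nonempty stack the interval $(\rho-r,\rho+r)$. Here $r$ is the largest radius in the later stack, and $\rho$ is the distance between the two centers. A ball of stack $j$ whose radius is outside this interval either contains all the balls of the later stack or is disjoint from them.

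The union of these intervals has at most $3s$ components. Its total length is at most $2\sum_{i>j}L_i\le4L_{j+1}$. For each component $(\rho',\rho'')$ containing a radius of stack $j$, put

$$I=\big(\max\{\rho',0\}^2,\ \rho''^{\,2}\big).$$

Since $\rho'<L_j$, the length of $I$ is at most

$$4L_{j+1}(2L_j+4L_{j+1})\le W_j.$$

Apply (M3) to $I$. Then delete any zero terms and the at most one term remaining in $I$.

When all stacks have been treated, the system is laminar, and each stack has at most $12s$ dividers. Spreading does not decrease $V$ anywhere, because $\max\{y-|z-c|^2,0\}$ is convex in $y$. At most $Q^2$ positive terms have been deleted, each at most $L_1^2\le1$. Hence $V>\theta_k$ on $\Sigma\setminus S_k$.

*Step 3: marking and pruning.* The set $\Sigma\setminus S_k$ is a union of at most $s$ nonempty caps. For each cap, mark the atom given by Lemma 6.2, and mark its parent unless the parent is $o$. Since $F_o=0$, we obtain

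$$\max\{F_e:e\text{ marked}\}>\theta_k\quad\text{on }\Sigma\setminus S_k. \tag{7}$$

Delete every atom that is neither marked nor an ancestor of a marked atom. This does not affect (7). The remaining tree has at most $s$ leaves, all marked.

Call an atom *special* if it is marked or has at least two children. There are at most $3s$ special atoms, and every other atom has exactly one child.

*Step 4: compression.* Treat the nonempty stacks from first to last. By (M1), make sure that a divider follows each special atom of the current stack, other than its last atom. Call the dividers in these positions *fixed*. The stack now has at most $15s=q$ dividers.

Apply (M4) to nonfixed dividers as long as this is allowed. Among the atoms averaged, only the last can be special. By Lemma 6.3, the tree and (7) are preserved.

At the end, each nonfixed divider has a junior neighboring divider on both sides. Two nonfixed dividers therefore cannot be neighbors, and each is followed by a fixed one. So at most $6s$ dividers remain. None remains if the stack has no special atom.

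Suppose that stack $j$ has no special atom. Its last atom then has a single child $e$, which is the first atom of a later stack. The term of $e$ is at most $L_{j+1}^2\le W_j$.

Transfer $e$ to the end of stack $j$. The atoms that it passes in the order have balls disjoint from those of stack $j$, since otherwise they would be descendants of $e$. Thus laminarity and the tree are unchanged. Now average the enlarged stack as in Lemma 6.3. The combined operation is (M2) for the later stack and (M5) for stack $j$, whose center may change. It preserves (7).

Repeat this until the atom transferred is special. This must happen, because every leaf is marked.

After Step 4, each nonempty stack contains a special atom, so at most $3s$ stacks remain. Renumbering them can only increase their parameters $W_j$. Thus (a) and (b) hold. Property (c) follows from (7) and $V\ge F_e$. This completes the construction.

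For $k=T$, we have $V>0$ on all of $\Sigma$. So $\Sigma$ is covered by the disjoint open balls of the children of $o$. Being connected, it lies in one of them. This is impossible, because their radii are at most $L_1\le1$.

Hence $L_1>1$, that is, $3\epsilon\Lambda^{2Q}>1$. Since $\Lambda\le(4d)^{18s}$ and $Q\le4s$, we get

$$(4d)^{144s^2}>1/(3\epsilon).$$

Finally, $A\le64s^2T^2/\epsilon$ and $\log(sT/\epsilon)\ge\log3$, so that $d\le8\log(sT/\epsilon)$. This yields (6). □

**Corollary 7.1.** Consider Example 2.1 with $n\ge3$ fixed, and let $\epsilon\to0$. For every fixed $b$, a run of length at most $\epsilon^{-b}$ has width

$$s\ge\Big(\frac1{12}-o(1)\Big)\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{1/2}.$$

For every $b>(n-1)/2$, such runs exist with width $O(\log(1/\epsilon))$.

*Proof.* For the first assertion we may assume $s\le1/\epsilon$. Then (6) gives

$$144s^2\log[32(b+2)\log(1/\epsilon)]\ge\log[1/(3\epsilon)].$$

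The second assertion follows from Theorem 4.1. □

**Remark 7.1.** The condition $n\ge3$ cannot be removed. On a circle, the union of two overlapping arcs is again cut off by a single inequality. For $n=2$, Example 2.1 therefore has runs of constant width and length $O(\epsilon^{-1/2})$.

**Remark 7.2.** Theorem 7.1 also applies to methods that introduce a variable $t\ge f(x)$ for the objective. The sections of their polyhedra at $t=\alpha$ form a run.

## 8. Conclusions

The growth of the subproblems in outer approximation is not needed for convergence: with concavity cuts, a simplicial cone is enough. Some growth is needed for efficiency, from dimension three onward. On Example 2.1, bounded storage forces exponentially many iterations in a power of $1/\epsilon$, whereas logarithmic storage nearly attains the iteration exponent of unlimited storage.

We have not determined the exact threshold. The least width compatible with polynomial length lies between $(\log(1/\epsilon))^{1/2-o(1)}$ and $O(\log(1/\epsilon))$. The loss comes from allowing each of $O(s)$ stacks its own $O(s)$ dividers. We also leave open whether the exponent in Theorem 4.1 can be reached using only supporting cuts and classical concavity cuts.
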